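\documentclass[prl,showpacs,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\done}{\hfill$\Box$}
\begin{document}

\title{A Sharp Threshold for Stable Algorithms in the Random Vertex Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On an Erd\H{o}s--R\'enyi graph with $N$ vertices and mean degree $c\le e$, a local rule reproduces a minimum vertex cover on all but an arbitrarily small fraction of the vertices. We prove that for every $c>e$ no stable algorithm can do so. If an algorithm of average sensitivity $D$ comes, with probability bounded away from zero, within Hamming distance $o(N)$ of a cover that is optimal up to an additive error $g$, then $(g+1)(D+1)$ is at least of order $N$. The polynomial degree needed to approximate a minimum cover to a small fixed mean square error jumps from $O(1)$ to $\Theta(N)$ at $c=e$. The proof uses no overlap gap property. It also shows that long range frustration in the set of all minimum covers is present exactly when $c>e$.
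\end{abstract}

\pacs{75.10.Nr, 02.10.Ox, 89.70.Eg}
\maketitle

A ground state of a diluted spin glass solves a global optimization problem, yet the cavity method describes it by local rules \cite{MP}. One would like to know when these rules suffice to construct it. For the minimum vertex cover problem on a random graph of mean degree $c$, leaf removal fixes all but $o(N)$ vertices of an optimum if $c\le e$, and it stops at a core of linear size if $c>e$ \cite{KS,BG}. The replica symmetric solution becomes unstable at the same point \cite{WH1,WH2}. Zhou \cite{Zhou} gave a mean field theory in which long range frustration begins at $c=e$: two distant vertices can each be covered in a ground state, but never together. He suggested that this makes the search for a ground state intrinsically difficult. If so, $c=e$ should be a barrier for a wide class of algorithms, and not only for leaf removal.

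The rigorous barriers known for this problem lie far from $c=e$. They rest on the overlap gap property. For large $c$, it keeps local algorithms \cite{GS,RV} and low degree polynomials \cite{GJW,Wein}, even of degree $o(N)$ \cite{HS}, a linear amount away from the optimal size. On regular graphs, such a gap for local algorithms is now known from degree $18$ onwards \cite{CH}. This approach can succeed only where stable algorithms miss the optimal {\em density}, which need not happen near $e$. Sensitivity lower bounds for vertex cover have been proved on specially constructed graphs \cite{FY}. Disorder chaos is another obstruction to stable algorithms \cite{AMS}. It holds for Sherrington--Kirkpatrick ground states \cite{CHL} and for some diluted models of large connectivity \cite{ChP}. A barrier without an overlap gap was recently found for isolated perceptron solutions \cite{GHLS}. We know of no lower bound against stable or low degree algorithms for vertex cover at $c$ close to $e$.

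Here we prove such a bound for every $c>e$. For exact optimization it has the best possible order in $N$, and it fails for $c\le e$. The idea is to pin a sparse random sample of vertices to the values chosen by the algorithm itself. If the algorithm is stable, the pins do not react to a cavity step. If it is nearly optimal, its remaining choices become almost free in the pinned graph. These two facts force a replica symmetric formula for the optimum, and we show that every such formula is false above $e$.

We begin with the definitions. The random graph $G=G(N,c)$ has vertex set $V=\{1,\dots,N\}$, and each pair belongs to the edge set $E(G)$ independently with probability $p=c/N$. The constant $c>0$ is fixed. Vertex $i$ has neighborhood $\partial i$ and degree $k_i$, and we put $B_i=\partial i\cup\{i\}$. A set $\Lambda$ is a vertex cover if and only if its complement is independent. A minimum cover therefore has size $N-\alpha(G)$, where $\alpha$ is the independence number. We call a cover {\em $g$-optimal} if its size exceeds the minimum by at most $g$.

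An {\em algorithm} is any map $f$ from graphs on $V$ to $\mathbb{R}^N$, with no restriction on running time. Its average sensitivity, and its distance from the $g$-optimal covers, are
\begin{equation}
D(f)=\frac1N\,\E\sum_{ij\in E(G)}\|f(G)-f(G-ij)\|^2,
\qquad
\Delta_g(f)=\frac1N\min_{\Lambda\ g\text{-optimal}}\|f(G)-\one_\Lambda\|^2 .
\end{equation}
The norm is Euclidean. If $f$ outputs a set, both squared norms are Hamming distances, and $D(f)$ is the quantity of Ref.~\cite{VY} averaged over the graph, up to normalization. Every set valued algorithm has $D(f)\le cN/2$.

\begin{theorem}\label{th:main}
Let $c>e$. For every $\varepsilon>0$ there is $\delta=\delta(c,\varepsilon)>0$ such that, for all $N$, all integers $g\ge0$ and all algorithms $f$,
\[
(g+1)\bigl(D(f)+1\bigr)\le\delta N
\quad\Longrightarrow\quad
\PP\bigl(\Delta_g(f)\le\delta\bigr)\le\varepsilon .
\]
\end{theorem}

For example, an algorithm of sensitivity $o(N)$ finds a minimum cover with probability $o(1)$, even if we may correct $o(N)$ of its decisions afterwards. The theorem extends to algorithms with an independent random seed, with $D(f)$ averaged over the seed: condition on the seed and use Markov's inequality. The matching statement below $e$ is essentially due to Karp and Sipser \cite{KS}.

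\begin{theorem}\label{th:easy}
Let $c\le e$ and $\eta>0$. There is $r$ such that, for all large $N$, some set valued algorithm whose decision at a vertex depends only on the labeled ball of radius $r$ around it has $\E\Delta_0(f)\le\eta$. Its sensitivity is bounded independently of $N$.
\end{theorem}

Let $K_N(\eta)$ be the least degree of an $\mathbb{R}^N$-valued polynomial $f$ in the edge indicators with $\E\Delta_0(f)\le\eta$.

\begin{corollary}\label{cor}
If $c\le e$, then $K_N(\eta)=O(1)$ for every $\eta>0$. If $c>e$, there are $\eta_0,\kappa,C>0$, depending only on $c$, such that the following hold for large $N$.

(a) A polynomial of degree $k$ with $\E\Delta_g(f)\le\eta_0$ satisfies $(g+1)(k+1)\ge\kappa N$. Moreover $K_N(\eta)=\Theta(N)$ for each fixed $\eta\in(0,\eta_0]$.

(b) A Boolean circuit of fixed depth $\ell\ge2$, with unbounded fan-in AND and OR gates and with $\E\Delta_0(f)\le\eta_0$, has size $\exp(\Omega(N^{1/(\ell-1)}))$.

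(c) Let $\Lambda(G)$ be any rule that selects a $g$-optimal cover. Obtain $G'$ from $G$ by resampling each pair with probability $t=C(g+1)/N$, assumed to be at most $1$. Then $\E|\Lambda(G)\triangle\Lambda(G')|\ge\eta_0N$.
\end{corollary}

For $g=0$, part (c) says that changing a bounded expected number of edges moves the ground state by a linear distance, however ties are broken.

The method also locates the onset of frustration. Call an ordered pair of vertices {\em frustrated} if each lies in some minimum cover but no minimum cover contains both. Let $R(G)$ be the number of such pairs divided by $N^2$. This is a pair version of the order parameter of Ref.~\cite{Zhou}. It refers to all ground states, and not to one macroscopic state.

\begin{theorem}\label{th:lrf}
If $c\le e$, then $\E R(G)\to0$. If $c>e$, then $\liminf_N\E R(G)>0$.
\end{theorem}

Theorem \ref{th:main} rests on two propositions. For a probability measure $\nu$ on $[0,1]$, the zero temperature replica symmetric functional is
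\begin{equation}\label{eq:P}
\cP(\nu)=\E\,(1-h_1-\dots-h_k)_+ +\frac c2\,\E\min(h,h'),
\qquad \cP_*=\min_\nu\cP(\nu).
\end{equation}
Here $k$ is Poisson with mean $c$, the fields have law $\nu$, and all variables are independent. The minimum exists by weak continuity.

\begin{proposition}\label{pr:gap}
If $c>e$, then $\limsup_N\E\alpha(G)/N<\cP_*$.
\end{proposition}

It would not be enough to exclude the usual solution with fields in $\{0,1\}$. The fields we construct are averages, and fractional solutions of the cavity equation do exist above $e$ \cite{WH2}. Appendix A shows that a minimizer of $\cP$ is unstable whatever its support. It then uses the interpolation bound \cite{FL,PT,BGT} to turn instability into a strict inequality, as was done for other models in Refs.~\cite{Ton,Har}.

The second proposition is a cavity computation. To pin a set $X$ of vertices to the cover is to delete it from the graph. For a law $\mu$ on subsets of $V$, a graph $H$ with vertices in $V$, and $S\subseteq V$, the mean cost of covering $S$ is
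\begin{equation}
d^{\mu}_H(S)=\E_{X\sim\mu}\bigl[\alpha(H-X)-\alpha(H-X-S)\bigr].
\end{equation}
It is increasing in $S$ and lies in $[0,|S|]$. Replacing $\mu$ by $\mu'$ changes it by at most $|S|\,\|\mu-\mu'\|_{\rm TV}$.

\begin{proposition}\label{pr:cav}
Let $c>e$, and let $N\to\infty$ along some sequence. Assign to each graph $G$ on $V$ a law $\mu_G$ on subsets of $V$, a weight $w(G)\in[0,1]$, and an independent set $I=I(G)$. Write $d_G=d_G^{\mu_G}$. Assume the following.

(i) The pins are sparse: $\E\,\E_{X\sim\mu_G}|X|=o(N)$.

(ii) The pins and the weight are stable:
$\E\sum_{ij\in E(G)}\bigl(\|\mu_G-\mu_{G-ij}\|_{\rm TV}+|w(G)-w(G-ij)|\bigr)=o(N)$.

(iii) Costs add: for each fixed $k$ and independent uniform vertices $u_1,\dots,u_k$,
$\E\bigl|d_G(\{u_1,\dots,u_k\})-\sum_a d_G(u_a)\bigr|\to0$.

(iv) The choices of $I$ are locally free: $\E\bigl[w(G)\sum_i d_G(B_i\setminus I)\bigr]=o(N)$.

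Then $\E w(G)\to0$.
\end{proposition}

Appendix B proves this by showing that (i)--(iv) give $\E[w|I|]\ge(\cP_*\E w-o(1))N$. Pinning to a sample from a Gibbs measure is a known way to remove correlations \cite{Mon,CKPZ}, and the absence of correlations is known to give the cavity equations at positive temperature \cite{COP}. Our pins come from the algorithm, and their number is tuned to its error and its sensitivity.

\medskip
{\em Proof of Theorem \ref{th:main}.}
Suppose the theorem fails for some $\varepsilon$. Then there is a sequence of triples $(N,g,f)$, and of numbers $\eta\to0$, such that
\[
(g+1)(D+1)\le\eta^4N,\qquad \PP\bigl(\Delta_g(f)\le\eta^4\bigr)>\varepsilon ,
\]
where $D=D(f)$. In particular $N\to\infty$. We may assume that $f$ takes values in $[0,1]^N$, since truncation increases neither $D$ nor $\Delta_g$. Put $m=\lceil(g+1)/\eta^2\rceil$ and $K=1/\eta$. Then
\begin{equation}\label{eq:par}
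(g+1)/m\le\eta^2,\qquad m(D+1)\le2\eta^2N,\qquad D\le\eta^4N .
\end{equation}

Define
\[
L(G)=\min_{I\ \text{independent}}\Bigl\{\frac{\alpha(G)-|I|}{m}+\frac{\|f(G)-\one_{V\setminus I}\|^2}{N}\Bigr\},
\qquad
w(G)=\min\bigl\{1,(2-L(G)/\eta)_+\bigr\},
\]
and let $I(G)$ be a minimizer. If $\Delta_g(f)\le\eta^4$, then $L\le\eta^2+\eta^4\le\eta$ and $w=1$. Hence $\E w>\varepsilon$.

Next we define the pins. Put $y_j=f_j(G)\one\{k_j\le K\}$. A {\em probe} chooses a uniform center $i$ and then selects each $j\in B_i$ independently with probability $\sin^2(\pi y_j/2)$. Take $m$ independent probes. Let $Z$ be a further independent set that contains each vertex independently with probability $\zeta=\sqrt m/N$. Let $X_n$ be the union of $Z$ and the sets selected by the first $n$ probes. We take $\mu_G$ to be the law of $X_n$, with $n$ uniform in $\{0,\dots,m-1\}$. It remains to check (i)--(iv), since Proposition \ref{pr:cav} then contradicts $\E w>\varepsilon$.

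Condition (i) holds because $\E|X_m|\le\sqrt m+m(c+1)=o(N)$.

For (ii), let $G'$ be $G$ with one edge removed, and put $s=\|f(G)-f(G')\|$. An independent set of $G$ is independent in $G'$. An independent set of $G'$ becomes independent in $G$ after deleting at most one vertex. Also $0\le\alpha(G')-\alpha(G)\le1$ and $m\le N$. It follows that
\[
|w(G)-w(G')|\le\eta^{-1}\bigl(2/m+2s/\sqrt N\bigr).
\]
Let $y'$ be the vector $y$ for $G'$. Then $\|y-y'\|^2\le s^2+2$, and $y_j\ne y'_j$ only if $k_j\le K+1$. Two Bernoulli laws with parameters $\sin^2\phi$ and $\sin^2\phi'$, where $\phi,\phi'\in[0,\pi/2]$, have Hellinger affinity $\cos(\phi-\phi')\ge1-(\phi-\phi')^2/2$. The sets $B_i$ agree in the two graphs except at two centers. So the affinity $A$ between a probe of $G$ and a probe of $G'$ satisfies
\[
1-A\le\frac1N\Bigl[2+\frac{\pi^2}{8}(K+2)(s^2+2)\Bigr].
\]
Affinities multiply over independent probes, so $\|\mu_G-\mu_{G'}\|_{\rm TV}\le\sqrt{2(1-A^m)}\le\sqrt{2m(1-A)}$. Now sum over the edges and use the Cauchy--Schwarz inequality. By (\ref{eq:par}), the expectation in (ii), divided by $N$, is
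\[
O\Bigl(\eta^{-1}\bigl(1/m+\sqrt{D/N}\bigr)+\sqrt{mK(D+1)/N}\Bigr)=O(\sqrt\eta).
\]

Condition (iii) is the purpose of $Z$. Fix $G$, a set $S$ and a vertex $v$, and write $\mu=\mu_G$. Averaging over $n$ and the probes first gives $d^\mu_{G-S}(v)=\E\varphi(Z)$ for a function $\varphi$ with values in $[0,1]$. For each vertex $u$ we have $d^\mu_{G-S-u}(v)=\E[\varphi(Z)\mid u\in Z]$. The variables $(\one\{u\in Z\}-\zeta)/\sqrt{\zeta(1-\zeta)}$ are orthonormal, and Bessel's inequality gives
\[
\frac{\zeta}{1-\zeta}\sum_u\bigl(d^\mu_{G-S-u}(v)-d^\mu_{G-S}(v)\bigr)^2\le1 .
\]
Thus deleting one more uniform vertex changes the cost of $v$ by at most $m^{-1/4}$ in mean absolute value. Since $d_G(\{u_1,\dots,u_k\})=\sum_a d^\mu_{G-u_1-\dots-u_{a-1}}(u_a)$, the expectation in (iii) is at most $k^2m^{-1/4}\to0$.

For (iv), fix $G$ with $w(G)>0$, so that $L(G)<2\eta$. A probe that examines $j$ disagrees there with the cover $V\setminus I$ with probability
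\[
\beta_j=\bigl|\sin^2(\pi y_j/2)-\one\{j\notin I\}\bigr|\le3\bigl(f_j(G)-\one\{j\notin I\}\bigr)^2+\one\{k_j>K\}.
\]
A probe with center $i$ therefore selects exactly $B_i\setminus I$ with probability at least $1-\sum_{j\in B_i}\beta_j$. The costs of successive probes telescope, and $\alpha(G-X_m)\ge|I|-|I\cap X_m|$. With expectations over the pins only,
\begin{align*}
\frac1N\sum_i\Bigl(1-\sum_{j\in B_i}\beta_j\Bigr)d_G(B_i\setminus I)
&\le\frac1m\sum_{n=0}^{m-1}\E\bigl[\alpha(G-X_n)-\alpha(G-X_{n+1})\bigr]\\
&\le\frac{\alpha(G)-|I|+\E|I\cap X_m|}{m}
\le2\eta+\frac1{\sqrt m}+\frac1N\sum_i\sum_{j\in B_i}\beta_j .
\end{align*}
Put $t_j=\sum_{i\in B_j}(k_i+2)$. Using $d_G(B_i\setminus I)\le k_i+1$, we get
\[
\frac1N\sum_i d_G(B_i\setminus I)\le2\eta+\frac1{\sqrt m}+\frac1N\sum_j\beta_jt_j .
\]
Now average over $G$. We have $\E[w\sum_j\beta_j]\le6\eta N+N\,\PP(k_1>K)=o(N)$. Since $\beta_j\le1$ and $\E t_j^2=O(1)$, the Cauchy--Schwarz inequality gives $\E[w\sum_j\beta_jt_j]=o(N)$. This proves (iv), and the theorem. \done

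\medskip
{\em Proof of Theorem \ref{th:lrf} for $c>e$.}
Suppose that $\E R(G)\to0$ along a subsequence. Use no pins, take $w=1$, and let $I$ be a maximum independent set. Conditions (i), (ii) and (iv) hold trivially. We show that (iii) holds too, which contradicts Proposition \ref{pr:cav}.

Let $F(G)$ be the set of vertices that lie in no minimum cover, so that $d_G(u)=\one\{u\in F(G)\}$. Let $G_i$ be $G$ with the edges at $i$ erased. If $i\in F(G)$, then $F(G_i)\subseteq F(G)$. Otherwise $F(G_i)\setminus F(G)$ consists of $i$ and the vertices that form a frustrated pair with $i$. For uniform $i$ this gives $\E|F(G_i)\setminus F(G)|\le1+N\E R(G)=o(N)$. By Lemma \ref{lem}(a) in Appendix B, the laws of $G_i$ and $G$ are within $o(1)$ in total variation. So $\E|F(G_i)|=\E|F(G)|+o(N)$, and hence $\E|F(G_i)\triangle F(G)|=o(N)$.

Let $G^{(a)}$ be $G$ with the edges at $u_1,\dots,u_a$ erased. By iteration, for fixed $a$ its law is within $o(1)$ of that of $G$, and $\E|F(G^{(a)})\triangle F(G)|=o(N)$. For distinct $u_1,\dots,u_k$ we have $d_G(\{u_1,\dots,u_k\})=\sum_a\one\{u_a\in F(G^{(a-1)})\}$. As $u_a$ is independent of $(G,G^{(a-1)})$, condition (iii) follows. \done

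\medskip
Theorem \ref{th:easy} and the case $c\le e$ of Theorem \ref{th:lrf} are proved in Appendix C. Corollary \ref{cor} is proved in Appendix D.

In summary, long range frustration and the failure of stable algorithms begin at the same point, $c=e$. Up to this point a minimum cover is close to a polynomial of bounded degree in the edges. Beyond it the required degree is linear in $N$. This confirms, for stable algorithms, the threshold of difficulty suggested in Ref.~\cite{Zhou}. We have not tested the mean field value of the order parameter given there.

Stability is a real restriction, and Theorem \ref{th:main} is not a lower bound for all polynomial time algorithms. It also leaves room for stable approximation schemes: for a small additive error $\varepsilon N$ it demands only a sensitivity of order $1/\varepsilon$. We have shown the trade-off to be of the right order only for bounded $g$. Its true form near $c=e$ for larger $g$ remains open.

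\section*{Appendix A: Proof of Proposition \ref{pr:gap}}

{\em Step 1: the interpolation bound.} A {\em survey} is a probability measure on $[0,1]$. Fix a law on surveys. Give each field in (\ref{eq:P}) its own independent survey, and draw the field from it. Let $\E_h$ be the average over the fields, and $\E$ the average over everything else. Put $U=(1-h_1-\dots-h_k)_+$ and $W=\min(h,h')$. For $y>0$ we claim that
\begin{equation}\label{eq:int}
\frac{\E\alpha(G)}N\le\Phi(y)+O(1/N),\qquad
\Phi(y)=\frac1y\,\E\ln\E_he^{yU}-\frac{c}{2y}\,\E\ln\E_he^{-yW}.
\end{equation}
This is a zero temperature form of the bound of Refs.~\cite{FL,PT}. We include the proof.

For $t\in[0,1]$ take three independent families of objects. The first has a Poisson$(tcN/2)$ number of pairs $(i,j)$, the second a Poisson$((1-t)cN)$ number of pairs $(i,h)$, and the third a Poisson$(tcN/2)$ number of pairs $(h,h')$. All vertices are independent and uniform, and each field has its own survey. Set
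\[
M=\max_{x\in\{0,1\}^N}\Bigl[\sum_ix_i-\sum_{(i,j)}x_ix_j-\sum_{(i,h)}hx_i\Bigr]-\sum_{(h,h')}\min(h,h'),
\qquad \psi(t)=\frac1y\E\ln\E_he^{yM}.
\]
Let $m_i\in[0,1]$ be the decrease of $M$ when $x_i=0$ is imposed. One extra object of the three kinds decreases $M$ by $\min(m_i,m_j)$, $\min(m_i,h)$ and $\min(h,h')$ respectively. Write $\langle\cdot\rangle$ for the average $\E_h$ tilted by $e^{yM}$, with the fields of the extra object left untilted. A decrease by $\min(a,a')$ changes $\ln\E_he^{yM}$ by
\[
\ln\bigl\langle e^{-y\min(a,a')}\bigr\rangle
=-\sum_{n\ge1}\frac1n\Bigl\langle\int_0^1ye^{-ys}\one\{a>s\}\one\{a'>s\}\,ds\Bigr\rangle^n .
\]
Write the $n$th power using $n$ replicas, and differentiate the three Poisson means. This gives
\[
\psi'(t)=-\frac{cN}{2y}\sum_{n\ge1}\frac1n\,\E\Bigl\langle\int_{[0,1]^n}(q_n-\bar q_n)^2\prod_{l=1}^nye^{-ys_l}\,ds_l\Bigr\rangle\le0 .
\]
Here $q_n=N^{-1}\sum_i\prod_l\one\{m_i^l>s_l\}$, and $\bar q_n=\E\prod_l\rho((s_l,1])$ for a random survey $\rho$.

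At $t=0$ the vertices decouple, and $\psi(0)=(N/y)\E\ln\E_he^{yU}$. At $t=1$ the maximum over $x$ is the independence number of a multigraph with its looped vertices removed. There are $O(1)$ loops in expectation, and the underlying simple graph has independent edges of probability $1-e^{-c/N}$. So $\psi(1)=\E\alpha(G)+(cN/2y)\E\ln\E_he^{-yW}+O(1)$. This proves (\ref{eq:int}).

\medskip
{\em Step 2: the minimizer.} From now on $\nu$ minimizes $\cP$, and $S$ is its support. Let $b=1-h_1-\dots-h_k$, with fields of law $\nu$. We show that $b_+$ has law $\nu$.

For $x\ge0$ we have $(b-x)_+=b_+-\min(b_+,x)$. The derivative of $\cP$ at $\nu$ in the direction $\delta_x-\nu$ is therefore $c\,[\phi(x)-\int\phi\,d\nu]$, where
\[
\phi(x)=\E\min(h,x)-\E\min(b_+,x)=\int_0^x\bigl[\PP(h>s)-\PP(b>s)\bigr]ds .
\]
So $\phi$ attains its minimum over $[0,1]$ at every point of $S$. To the right of $\max S$ it would be strictly decreasing, because $\PP(b=1)>0$. Hence $1\in S$. To the left of $\min S$ it is nondecreasing, and on each gap of $S$ it is convex. It must therefore be constant on $[0,1]$, and $b_+$ has law $\nu$.

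Adding one more field to the Poisson sum shows that $x,x'\in S$ implies $(x-x')_+\in S$. By repeated subtraction, either $S=\{0,1/n,\dots,1\}$ for some integer $n\ge1$, or $S$ has arbitrarily small positive elements and equals $[0,1]$.

\medskip
{\em Step 3: the second variation.} For an interval $J$, let $Q_J$ be the indicator function of $J\times J$. Let $\cK\subset L^2([0,1]^2)$ be the cone of functions $\Gamma=\int Q_J\,\omega(dJ)$, where $\omega$ is a finite positive measure on intervals with both endpoints in $S$. Extend functions by zero outside the unit square, and define
\[
(T\Gamma)(s,s')=c\int\Gamma(z-s,z-s')\,\nu(dz).
\]
The operator $T$ is bounded and self-adjoint. It preserves $\cK$, because
\begin{equation}\label{eq:TQ}
TQ_{[l,r]}=c\int Q_{[(z-r)_+,(z-l)_+]}\,\nu(dz).
\end{equation}
We show that the proposition follows if
\begin{equation}\label{eq:unst}
\|T\Gamma\|>\|\Gamma\|\quad\text{for some }\Gamma\in\cK .
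\end{equation}

The spectral measure of such a $\Gamma$ has nonnegative moments and is not supported in $[-1,1]$. The maximum $\Theta$ of its support therefore exceeds $1$, and the support lies in $[-\Theta,\Theta]$. The functions $(\Theta+T)^n\Gamma$ belong to $\cK$, and their Rayleigh quotients tend to $\Theta$. Hence some $\Gamma\in\cK$ has
\begin{equation}\label{eq:ray}
(\Gamma,T\Gamma)-\|\Gamma\|^2=\iint\Bigl[c\int|J\cap(z-J')|^2\,\nu(dz)-|J\cap J'|^2\Bigr]\omega(dJ)\,\omega(dJ')>0 .
\end{equation}
The integrand is continuous in the endpoints. So we may first take $\omega$ finitely supported, and then spread each endpoint according to $\nu$ on a small neighborhood. After this, both endpoint marginals $\omega_1,\omega_2$ are bounded by a multiple of $\nu$.

For small $\theta>0$ choose the following law on surveys. With weight $4\theta\,\omega(d[l,r])$ the survey is $(\delta_l+\delta_r)/2$. With the remaining weight $(\nu-2\theta\omega_1-2\theta\omega_2)(dx)$ it is $\delta_x$. One field drawn from a random survey has law $\nu$. Two fields drawn from the same survey have joint law $\pi_\theta=\pi_0+\theta\sigma$, where $\pi_0$ is the diagonal coupling of $\nu$ and
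\[
\sigma=\int\bigl(\delta_{(l,r)}+\delta_{(r,l)}-\delta_{(l,l)}-\delta_{(r,r)}\bigr)\,\omega(d[l,r]).
\]
Put $\Psi(\theta)=\E U^1U^2-\frac c2\E W^1W^2$, where the two replicas share $k$ and each pair of corresponding fields has law $\pi_\theta$. Expanding (\ref{eq:int}) in $y$ gives
\begin{equation}\label{eq:exp}
\Phi(y)=\cP_*-\frac y2\bigl[\Psi(\theta)-\Psi(0)\bigr]+O(y^2).
\end{equation}

We now expand in $\theta$. For any function $\chi$,
\[
\int\chi(x)\chi(x')\,\sigma(dx,dx')=-\int\bigl(\chi(r)-\chi(l)\bigr)^2\,\omega(d[l,r]).
\]
Since $\sigma$ has total mass zero, the term of order $\theta^n$ in $\E U^1U^2$ is obtained by adding $n$ extra pairs of fields, integrating each against $\sigma$, and multiplying by $(c\theta)^n/n!$. The coefficient of $\theta$ in $\Psi$ is thus
\[
-c\int\E\bigl[\min(b_+,r)-\min(b_+,l)\bigr]^2d\omega+c\int\E\bigl[\min(h,r)-\min(h,l)\bigr]^2d\omega ,
\]
which vanishes by Step 2. The mixed difference of $(b-x-x')_+$ over the rectangle $J\times J'$ is $|J\cap(b_+-J')|$, and that of $\min(x,x')$ is $|J\cap J'|$. Hence
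\[
\Psi(\theta)-\Psi(0)=\frac{c\theta^2}{2}\bigl[(\Gamma,T\Gamma)-\|\Gamma\|^2\bigr]+O(\theta^3).
\]
Choose $\theta$ small and then $y$ small. By (\ref{eq:ray}) and (\ref{eq:exp}), $\Phi(y)<\cP_*$, as required.

\medskip
{\em Step 4: instability.} It remains to prove (\ref{eq:unst}). Put $a=c\,\nu(\{1\})$. Let $\nu^\circ$ be the restriction of $\nu$ to $(0,1)$, and $\tilde\nu^\circ$ its image under $x\mapsto1-x$. Let $k^\circ$ be the number of fields in the sum defining $b$ that lie in $(0,1)$. For $A\subseteq(0,1)$ define
\begin{equation}\label{eq:lam}
\lambda(A)=\E\bigl[k^\circ\one\{b\in A\}\bigr]=c\iint\one\{z-x\in A\}\,\nu(dz)\,\nu^\circ(dx).
\end{equation}
The second form follows from the Mecke formula and Step 2. The event $b\in(0,1)$ forces $k^\circ\ge1$. If also $k^\circ=1$, all other fields are zero, so $\PP(b\in A,\,k^\circ=1)=a\tilde\nu^\circ(A)$. Consequently
\begin{equation}\label{eq:dom}
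\lambda\ge\nu^\circ,\qquad\lambda+a\tilde\nu^\circ\ge2\nu^\circ .
\end{equation}

Suppose first that $S=\{0,1\}$. Step 2 gives $ae^a=c>e$, so $a>1$. Since $TQ_{[0,1]}=aQ_{[0,1]}$, we have (\ref{eq:unst}).

Suppose next that $S=\{0,\gamma,2\gamma,\dots,1\}$ with $\gamma\le1/2$. Take $\Gamma=\sum_x\nu^\circ(\{x\})Q_{[x-\gamma,x]}$. By (\ref{eq:TQ}),
\[
T\Gamma=\sum_{0<x<1}\lambda(\{x\})\,Q_{[x,x+\gamma]}+c\sum_x\nu^\circ(\{x\})^2\,Q_{[0,\gamma]} .
\]
The squares of distinct lattice cells are orthogonal and have equal norms. As $\lambda\ge\nu^\circ$ and the last coefficient is positive, (\ref{eq:unst}) holds.

Suppose finally that $S=[0,1]$. Then $\PP(0<b<1,\,k^\circ\ge2)>0$. This probability equals $(1-a)\nu((0,1))$, so $a<1$. For small $\gamma>0$ and a finite positive measure $\rho$, let $\|\rho\|_\gamma$ be the norm of $\int Q_{[x,x+\gamma]}\,\rho(dx)$ in $L^2(\mathbb{R}^2)$. Thus
\[
\|\rho\|_\gamma^2=\iint(\gamma-|x-x'|)_+^2\,\rho(dx)\,\rho(dx').
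\]
This norm is monotone in $\rho$ and invariant under translations and reflections. So (\ref{eq:dom}) gives $\|\lambda\|_\gamma\ge(2-a)\|\nu^\circ\|_\gamma$. Take $\Gamma=\int Q_{[x,\min(x+\gamma,1)]}\,\nu^\circ(dx)$. Then $T\Gamma=\int Q_{[(x-\gamma)_+,x]}\,\lambda(dx)$. With $\lambda_0=\lambda((0,\gamma])$ we obtain
\[
\|\Gamma\|\le\|\nu^\circ\|_\gamma,\qquad\|T\Gamma\|\ge(2-a)\|\nu^\circ\|_\gamma-\gamma\lambda_0 .
\]
Since $2-a>1$, it suffices to show that $\gamma\lambda_0=o(\|\nu^\circ\|_\gamma)$ as $\gamma\to0$.

Separating $z=1$ from $z<1$ in (\ref{eq:lam}) gives
\[
\lambda_0\le a\,\nu^\circ([1-\gamma,1))+c\,(\nu^\circ\otimes\nu^\circ)\{|z-x|\le\gamma\}.
\]
For the first term, (\ref{eq:lam}) and (\ref{eq:dom}) give, for small $\gamma$,
\[
\nu^\circ([1-\gamma,1))\le\lambda([1-\gamma,1))\le c\,\nu([1-\gamma,1])\,\nu^\circ((0,\gamma])\le\lambda_0 ,
\]
because $c\,\nu([1-\gamma,1])\to a<1$. For the second term, cut the line into half-open cells $J$ of length $\gamma/2$. Then
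\[
(\nu^\circ\otimes\nu^\circ)\{|z-x|\le\gamma\}\le5\sum_J\nu^\circ(J)^2\le20\,\|\nu^\circ\|_\gamma^2/\gamma^2 .
\]
Hence $(1-a)\lambda_0\le20c\,\|\nu^\circ\|_\gamma^2/\gamma^2$, that is, $(\gamma\lambda_0)^2\le20c(1-a)^{-1}\lambda_0\|\nu^\circ\|_\gamma^2$. Since $\lambda_0\to0$, the proof is complete. \done

\section*{Appendix B: Proof of Proposition \ref{pr:cav}}

\begin{lemma}\label{lem}
Let $i$ be a uniform vertex, and let $G_i$ be $G$ with the edges at $i$ erased.

(a) The laws of $G_i$ and $G$ are within $O(N^{-1/2})$ in total variation.

(b) For every pseudometric $\rho$ on the graphs on $V$,
\[
\E\rho(G,G_i)\le\frac{2(1-p)^{-N}}{N}\,\E\sum_{jl\in E(G)}\rho(G,G-jl).
\]
\end{lemma}

{\em Proof.} The law of $G_i$ has density $Y/\E Y$ with respect to that of $G$, where $Y$ counts isolated vertices. Since $\E Y=\Theta(N)$ and ${\rm Var}\,Y=O(N)$, part (a) follows.

For (b), fix $i$ and erase its edges in uniformly random order. Given $k_i\ge n$, the graph at the moment when $n$ of them remain has the law of $G$ given $k_i=n$. Moreover $\PP(k_i\ge n)\le\binom{N-1}{n}p^n\le(1-p)^{-N}\PP(k_i=n)$. The triangle inequality gives $\E\rho(G,G_i)\le(1-p)^{-N}\E\sum_{j\in\partial i}\rho(G,G-ij)$. Now average over $i$. \done

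\medskip
{\em Step 1: an inequality on a fixed graph.} With $\mu=\mu_G$ and $j\in\partial i$, define
\[
h_{j\to i}=d^{\mu}_{G-i}(j),\qquad b_i=1-d^\mu_{G-i}(\partial i),
\]
and the three error terms
\[
r_i=\Bigl|1-b_i-\sum_{j\in\partial i}h_{j\to i}\Bigr|,\qquad
\epsilon_i=d_G(B_i\setminus I),\qquad\xi_i=\mu(i\in X).
\]

Fix a pinned set $X$. Put $H=G-X$ and $d=\alpha(H-i)-\alpha(H-i-\partial i)$, so that $b_i$ is the mean of $1-d$. If $i\notin X$, then
\[
\alpha(H)=\alpha(H-i)+(1-d)_+,\qquad\alpha(H-\partial i)=\alpha(H-i)+1-d .
\]
So deleting $i$ costs $(1-d)_+$, and deleting $\partial i$ costs $(d-1)_+$. If $i\in X$, we use $|1-d|\le k_i+1$. For $i\in I$ we have $B_i\setminus I=\partial i$, so the negative part of $b_i$ is at most $\epsilon_i+(k_i+1)\xi_i$. For $i\notin I$ we have $i\in B_i\setminus I$, so the positive part of $b_i$ obeys the same bound. In both cases
\begin{equation}\label{eq:v}
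\one\{i\in I\}\,b_i\ge(b_i)_+-\epsilon_i-(k_i+1)\xi_i .
\end{equation}
If neither endpoint of an edge $ij$ lies in $I$, then
\begin{equation}\label{eq:e}
\min(h_{i\to j},h_{j\to i})\le h_{j\to i}\le d_G(\{i,j\})\le\epsilon_i .
\end{equation}
Sum the inequality $1\ge b_i+\sum_{j\in\partial i}h_{j\to i}-r_i$ over $i\in I$, and apply (\ref{eq:v}) and (\ref{eq:e}). The result is
\begin{equation}\label{eq:bethe}
|I|\ge\sum_i(b_i)_++\sum_{ij\in E(G)}\min(h_{i\to j},h_{j\to i})-\sum_i\bigl[r_i+(k_i+1)(\epsilon_i+\xi_i)\bigr].
\end{equation}
We multiply by $w(G)/N$ and take expectations. The degrees have bounded moments, $\epsilon_i\le k_i+1$, and $\xi_i\le1$. So by (i), (iv) and the Cauchy--Schwarz inequality, the terms with $\epsilon_i$ and $\xi_i$ contribute $o(1)$.

\medskip
{\em Step 2: the vertex terms.} Let $\nu_G$ be the empirical law of the numbers $d_G(u)$, $u\in V$. Write $\cP=\cP_1+\cP_2$ for the two terms of (\ref{eq:P}). Let $i$ be uniform. By (ii) and Lemma \ref{lem}(b),
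\[
\E\bigl[\|\mu_G-\mu_{G_i}\|_{\rm TV}+|w(G)-w(G_i)|\bigr]\to0 .
\]
By the Cauchy--Schwarz inequality this remains true with an extra factor $k_i+1$. In $\E r_i$ and $\E[w(G)(b_i)_+]$ we may therefore replace $\mu_G$ and $w(G)$ by $\mu_{G_i}$ and $w(G_i)$. Since $i$ is isolated in $G_i$, this turns $h_{j\to i}$ into $d_{G_i}(j)$, and $b_i$ into $1-d_{G_i}(\partial i)$.

Given $(i,G_i)$, the set $\partial i$ is a binomial subset of $V\setminus\{i\}$. Up to total variation $O(1/N)$, it is a list of a Poisson$(c)$ number of independent uniform vertices. By Lemma \ref{lem}(a), condition (iii) and dominated convergence over the length of the list,
\[
\E r_i\to0,\qquad\E\bigl[w(G)(b_i)_+\bigr]=\E\bigl[w(G)\cP_1(\nu_G)\bigr]+o(1).
\]

\medskip
{\em Step 3: the edge terms.} In the term of the edge $ij$, condition (ii) lets us replace $\mu_G$ and $w(G)$ by $\mu_{G'}$ and $w(G')$, where $G'=G-ij$. Since $G-i=G'-i$, this turns $h_{j\to i}$ into $d_{G'}(\{i,j\})-d_{G'}(i)$. For any function $\chi$,
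\[
\E\sum_{ij\in E(G)}\chi(G-ij,ij)=\frac{p}{1-p}\,\E\sum_{ij\notin E(G)}\chi(G,ij).
\]
Almost all pairs are non-edges. By (iii) with $k=2$, the difference $d_G(\{i,j\})-d_G(i)$ is within $o(1)$ of $d_G(j)$ in mean for a uniform pair. Hence
\[
\frac1N\,\E\Bigl[w(G)\sum_{ij\in E(G)}\min(h_{i\to j},h_{j\to i})\Bigr]=\E\bigl[w(G)\cP_2(\nu_G)\bigr]+o(1).
\]

\medskip
{\em Step 4: conclusion.} Since $\alpha(G)\ge|I|$, inequality (\ref{eq:bethe}) now gives
\[
\E[w\,\alpha(G)]/N\ge\E\bigl[w\,\cP(\nu_G)\bigr]-o(1)\ge\cP_*\,\E w-o(1).
\]
One edge changes $\alpha$ by at most $1$, so the Efron--Stein inequality gives ${\rm Var}\,\alpha(G)=O(N)$. The left side is therefore $\E w\cdot\E\alpha(G)/N+o(1)$. Proposition \ref{pr:gap} then forces $\E w\to0$. \done

\section*{Appendix C: Mean degree at most $e$}

The arguments here are standard \cite{KS,BG,GNS}, and we give them in the form needed. At stage $0$ no directed edge has a label. At stage $s\ge1$ the directed edge $i\to j$ is {\em free} if every $l\to i$ with $l\in\partial i\setminus\{j\}$ was blocked at stage $s-1$. It is {\em blocked} if some such $l\to i$ was free at stage $s-1$.

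On the Poisson tree, let $a_s$ be the probability of being free and $b_s$ that of not being blocked. Then $a_0=0$, $b_0=1$, $a_s=e^{-cb_{s-1}}$ and $b_s=e^{-ca_{s-1}}$. Both sequences are monotone, and they converge to fixed points of $x\mapsto\exp(-ce^{-cx})$. The derivative of this map is at most $c/e\le1$, and it equals $1$ at one point at most. So the fixed point is unique, and $b_s-a_s\to0$.

\medskip
{\em Proof of Theorem \ref{th:easy}.} One round of leaf removal selects all vertices of degree at most $1$, except that only the smaller endpoint of an isolated edge is selected. It covers their neighbors, and then deletes both the selected and the covered vertices. The selected set is independent, and its neighborhood can be matched into it. So these decisions, together with any minimum cover of the remaining graph, form a minimum cover. We stop after $s+2$ rounds and cover all remaining vertices. This is a local rule, and $N\Delta_0$ is at most the number of remaining vertices.

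We make three claims.

(1) If $i\to j$ is free at some stage, then $j$ is deleted no later than $i$.

(2) If $i\to j$ is blocked at some stage and $i$ is selected, then $j$ was deleted in an earlier round.

(3) If $i\to j$ is blocked at stage $s$, then $i$ is deleted within $s$ rounds.

We prove (1) and (2) together by induction on the stage. In (2), some $l\to i$ with $l\ne j$ is free. By (1), $l$ is present when $i$ is selected, so $j$ is not. In (1), suppose $j$ is present at the start of the round that deletes $i$. If $i$ is selected, then $j$ is deleted too. Otherwise $i$ has a selected neighbor, and by (2) this neighbor can only be $j$.

For (3), let $l\to i$ be free at stage $s-1$. By induction, the other neighbors of $l$ are gone after $s-1$ rounds. If $i$ is still present then, so is $l$ by (1). In that case $l$ is a leaf, and $i$ is deleted in the next round.

By (3), an edge labeled in both directions at stage $s$ is either gone or isolated after $s$ rounds, so it is gone after $s+1$ rounds. A vertex that remains after $s+2$ rounds thus meets an edge with an unlabeled direction. By local convergence to the Poisson tree, $\E\Delta_0\le2c(b_s-a_s)+o(1)$, which is below $\eta$ for large $s$ and $N$.

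Finally, for a rule of radius $r$, removing an edge affects only vertices within distance $r$ of its endpoints. Hence $D(f)\le c\sum_{l=0}^{r}c^l$. \done

\medskip
{\em Proof of Theorem \ref{th:lrf} for $c\le e$.} Put $m_H(i)=\alpha(H)-\alpha(H-i)$. If $i$ has neighbors $j_1,\dots,j_k$ in $H$, then
\[
m_H(i)=\Bigl(1-\sum_{a=1}^k m_{H-i-j_1-\dots-j_{a-1}}(j_a)\Bigr)_+ .
\]
Suppose that the ball of radius $s+1$ around $i$ in $G$ is a tree, and that all edges directed into $i$ are labeled at stage $s$. Iterate the recursion. A free edge contributes $1$ and a blocked edge contributes $0$, whatever lies outside the ball. So $m_{G-j}(i)=m_G(i)$ for every $j$ outside the ball. A frustrated pair $(j,i)$ has $m_G(i)=0$ and $m_{G-j}(i)=1$. Therefore $\limsup_N\E R(G)\le c(b_s-a_s)$ for every $s$. \done

\section*{Appendix D: Proof of Corollary \ref{cor}}

Take $N\ge2c$. Expand $f$ in the orthonormal product basis of the edge indicators, with coefficients $\hat f(A)\in\mathbb{R}^N$ indexed by sets $A$ of pairs. The usual formula for the total influence reads
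\begin{equation}\label{eq:inf}
\sum_A|A|\,\|\hat f(A)\|^2=(1-p)\,N\,D(f).
\end{equation}
Truncating $f$ at degree $k$ thus causes a mean square error of at most $ND(f)/(k+1)$. For $c\le e$, truncate the algorithm of Theorem \ref{th:easy}, taken with accuracy $\eta/4$. This gives $K_N(\eta)=O(1)$. For any $c$, truncate the indicator of a minimum cover, which has $D\le cN/2$. This gives $K_N(\eta)\le cN/(2\eta)$.

Now let $c>e$. Take $\delta=\delta(c,1/2)\le1$ from Theorem \ref{th:main}, and put $\eta_0=\delta/3$. By Markov's inequality,
\begin{equation}\label{eq:mean}
\E\Delta_g(f)\le\eta_0\quad\Longrightarrow\quad(g+1)\bigl(D(f)+1\bigr)>\delta N .
\end{equation}

(a) The hypothesis gives $\E\|f\|^2\le4N$. For a polynomial of degree $k$, equation (\ref{eq:inf}) then gives $D(f)\le8k$. Apply (\ref{eq:mean}) with $\kappa=\delta/8$.

(b) Boppana \cite{Bop} proved that, on uniform input bits, a circuit of fixed depth $\ell$ and size $s$ has $O((\log s)^{\ell-1})$ pivotal inputs in expectation. Generate $G$ by retaining each pair with probability $2p$, and then making each retained pair an edge with probability $1/2$. Given the retained pairs, each output bit is computed by such a circuit on uniform bits. Hence $D(f)=O((\log s)^{\ell-1})$, and (\ref{eq:mean}) gives the claim.

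(c) Let $f(G)=\E[\one_{\Lambda(G')}\mid G]$. Its coefficients are those of $\one_{\Lambda(G)}$ multiplied by $(1-t)^{|A|}$. Since $k(1-t)^{2k}\le1/(2t)$, equation (\ref{eq:inf}) gives $D(f)\le1/t$. With $C=2/\delta$ we have $(g+1)(D(f)+1)\le2(g+1)/t=\delta N$. Jensen's inequality and (\ref{eq:mean}) now yield
\[
\E|\Lambda(G)\triangle\Lambda(G')|\ge\E\|f(G)-\one_{\Lambda(G)}\|^2\ge N\,\E\Delta_g(f)>\eta_0N .
\]
\done

\end{document}
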